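# On the uniqueness and existence of solutions for a Darboux–Goursat control system with unbounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Darboux–Goursat control systems on the unit square whose state coefficients satisfy only $\int\Phi(|A_i|)<\infty$. No condition of this kind guarantees uniqueness among absolutely continuous trajectories. For $\Phi$ satisfying the $\Delta^2$-condition, we determine exactly when all such systems have uniqueness among trajectories with a given modulus of absolute continuity. For $e^{-t}\Phi(t)$ nondecreasing, we determine exactly when all of them are solvable for bounded inputs; for $\Phi(t)\sim te^t/\log^\theta t$, this happens if and only if $\theta<2$. Under the solvability condition and the usual assumptions on the cost and the control set, the Bolza problem has an optimal solution among trajectories whose mixed derivative is locally in $L\log L$.

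## 1. Introduction

For an ordinary control system
$$\dot x=A(t)x+B(t)u,\qquad x(0)=0, \tag{1.1}$$
with $B$ and $u$ bounded, integrability of $A$ gives exactly one absolutely continuous trajectory. Boundedness of $A$ is not needed.

This paper concerns the distributed system
$$z_{xy}=A_0z+A_1z_x+A_2z_y+Bu\quad\text{a.e. on }K=[0,1]^2,\qquad z(\cdot,0)=z(0,\cdot)=0, \tag{1.2}$$
with the cost functional
$$\mathcal I(z,u)=\iint_Kf^0(x,y,z,u)\,dx\,dy,\qquad u(x,y)\in M. \tag{1.3}$$
Here $z\in\mathbb R^n$, the set $M\subset\mathbb R^r$ is compact and convex, the matrices are measurable functions of $(x,y)$, and $B$ is bounded. For essentially bounded $A_i$, Walczak [11] proved that (1.2) has exactly one absolutely continuous solution. Idczak and Walczak [5] then obtained an optimal process by means of equiabsolutely continuous families.

We ask how large the coefficients may be. More precisely, we assume only that
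$$\iint_K\Phi(|A_i|)<\infty,\qquad i=0,1,2, \tag{1.4}$$
where $|\cdot|$ is the operator norm. The answer has three parts.

* However fast $\Phi$ grows, the absolutely continuous solutions with $u=0$ can be dense among the continuous functions vanishing on the axes (Theorem 3.6).
* Uniqueness can be restored by prescribing a modulus of absolute continuity. If $\Phi(t)^2\le\Phi(\kappa t)$ for large $t$, Theorem 3.1 gives the exact condition on the modulus. For example, $z_{xy}\in L\log^\beta L$ with any $\beta>0$ suffices for exponentially integrable coefficients.
* Let $\Phi(t)=e^t\varphi(t)$ with $\varphi\ge1$ continuous and nondecreasing. Then all systems satisfying (1.4) are solvable if and only if $\varphi(\Phi(t))\ge ce^t/t$ for some $c>0$ and all large $t$ (Theorem 4.1).

Together these yield an existence theorem for (1.2), (1.3) which contains that of [5] (Theorem 4.5).

Other existence theorems for optimal controls weaken the linearity or the convexity assumptions [3, 8, 10]. As for unbounded coefficients, an integrable $A_0$ is covered by Šremr [9] when $A_1=A_2=0$. The classical Gronwall argument also admits integrable majorants $|A_1|\le a(y)$, $|A_2|\le b(x)$; see [4] for the Carathéodory theory. Such majorants bound the integrals of the coefficients uniformly along characteristics, which (1.4) does not do. We know of no earlier results for (1.2) under (1.4).

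The closest results concern other equations. They are Yudovich's uniqueness theorem [12] and the work of Clop, Jiang, Mateu and Orobitg [2] on bounded solutions of transport equations with subexponentially integrable divergence. The sufficiency part of Corollary 3.5(i) is of the same Osgood type. That method leads to our criterion (3.1) with its second summand deleted, and so it does not reach $L\log L$ when $\Phi=e^t$. The second summand measures the loss suffered by a solution in passing from one family of characteristics to the other.

Section 3 treats uniqueness and Section 4 existence. The gas filter of [5] is discussed at the end.

## 2. Preliminaries

Put $I_xl=\int_0^xl(s,y)\,ds$ and $I_yl=\int_0^yl(x,t)\,dt$. The absolutely continuous functions on $K$ that vanish on the axes form the space
$$AC_0=\{I_xI_yl:\ l\in L^1(K,\mathbb R^n)\}$$
(cf. [11]). In terms of $l=z_{xy}$, system (1.2) reads
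$$l=\mathcal Fl+Bu,\qquad \mathcal Fl=A_0I_xI_yl+A_1I_yl+A_2I_xl. \tag{2.1}$$

**Definition 2.1.** A *gauge* is a continuous, strictly increasing, unbounded function $\Phi:[0,\infty)\to[1,\infty)$. A system satisfying (1.4) is *of class* $\Phi$. A gauge satisfies the *$\Delta^2$-condition* (cf. [7]) if $\Phi(t)^2\le\Phi(\kappa t)$ for some $\kappa\ge2$ and all large $t$.

By iteration, a $\Delta^2$ gauge grows faster than every power. For a system of class $\Phi$ we write
$$A=\max(a_*,|A_0|,|A_1|,|A_2|),$$
where $a_*\ge1$ is a constant. Then $\Phi(A)\in L^1(K)$.

**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. The space $AC^\omega$ consists of those $z\in AC_0$ for which
$$\iint_E|z_{xy}|\le C_z\,\omega(|E|)\quad\text{for all measurable }E\subset K. \tag{2.2}$$

Every element of $AC_0$ belongs to some $AC^\omega$. Condition (2.2) is a quantitative form of the equiabsolute continuity introduced in [5].

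A *line* will mean a horizontal or vertical segment crossing the square under consideration. Null sets of lines are disregarded. The letter $C$ denotes constants which may change from one formula to the next.

## 3. Trajectories with a given modulus; the uniqueness theorem

Given a gauge and a modulus, put
$$\lambda(t)=\log\frac1{\omega(1/\Phi(t))}.$$

**Theorem 3.1.** *Let $\Phi$ be a gauge satisfying the $\Delta^2$-condition, and let $\omega$ be a modulus. Every system of class $\Phi$ has at most one solution in $AC^\omega$ for each control if and only if*
$$\sum_k\frac1{t_k}\left(\lambda(t_{k+1})+\log^+\frac{\Phi(t_k)}{t_{k+1}}\right)=\infty \tag{3.1}$$
*for every positive sequence with $t_{k+1}\ge2t_k$. If this condition fails, there is a scalar counterexample with $A_0=0$ and $A_1,A_2\ge0$.*

The sufficiency requires three lemmas. Suppose that $z\in AC^\omega$ is a nonzero solution of the homogeneous system, and put $l=|z_{xy}|$. Then
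$$l\le A(I_xI_yl+I_yl+I_xl). \tag{3.2}$$

Let $c=2\kappa^2$. Fix a large $t_*\ge2$ such that the $\Delta^2$ inequality and $\Phi(t)\ge t^{20}$ hold for $t\ge t_*$. Put $\mathbb D=\{2^jt_*:j\ge0\}$.

Divide $K$ into squares of side $h\le1/(2\Phi(t_*))$, so small that the integral of $\Phi(A)$ over each is at most $1/2$. Let $Q$ be the lexicographically first square on which $l$ does not vanish a.e. After a translation, $Q=[0,h]^2$, and (3.2) holds on $Q$ with the integrations starting from its sides.

The *level* of a line $L$ of $Q$ is the least $t\in\mathbb D$ with $\int_L\Phi(A)\le\Phi(2t)$. The abscissae of the vertical lines of level at least $t$ form a set of measure at most $1/(2\Phi(t))$. This follows from Chebyshev's inequality if $t>t_*$, and from the choice of $h$ if $t=t_*$. The same holds for horizontal lines.

Let $N_t(\sigma)$ be the integral of $l$ over the part of $Q\cap\{x+y\le\sigma\}$ covered by lines of level at least $t$. Define $\nu_t(\sigma)$ in the same way, using lines of level exactly $t$. By (2.2),
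$$N_t(\sigma)\le C_ze^{-\lambda(t)}. \tag{3.3}$$

**Lemma 3.2.** *If $E$ is a measurable subset of a line $L$ of level $s$, and $t\in\mathbb D$, then*
$$\int_EA\le c\max(s,t)\,|E|+\frac1{\Phi(t)}.$$

*Proof.* Put $b=c\max(s,t)$, so that $\Phi(b)\ge\Phi(2\max(s,t))^4$. Where $A>b$, we have $A\le\Phi(A)^{1/2}\le\Phi(A)\Phi(b)^{-1/2}$. Hence
$$\int_{L\cap\{A>b\}}A\le\frac{\Phi(2s)}{\Phi(2\max(s,t))^2}\le\frac1{\Phi(t)}.\qquad\square$$

**Lemma 3.3.** *For $t\in\mathbb D$ and $0\le\sigma\le2h$,*
$$\nu_t(\sigma)\le C_0\,t\,\max\ e^{2ct(\sigma-\sigma')}\Big(\frac s{\Phi(t)}\Big)^{1/2}N_s(\sigma'),$$
*where the maximum is over $0\le\sigma'\le\sigma$ and over $s\in\mathbb D$ with $s\le\Phi(t)$. The constant $C_0$ depends only on $\kappa$ and $\|A\|_{L^2(K)}$.*

*Proof.* By symmetry, it suffices to estimate the contribution of the vertical lines of level $t$. Let $E$ be the set of their abscissae. Using (3.2), split $l=l^0+l^V+l^H$ into nonnegative parts with
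$$l^0\le AI_xI_yl,\qquad l^V\le AI_yl,\qquad l^H\le AI_xl.$$
Let $\Gamma(\sigma')$ be the integral of $l^0+l^H$ over $\{x\in E,\ x+y\le\sigma'\}$.

On each of these lines, $(I_yl)_y\le AI_yl+l^0+l^H$. Apply Gronwall's lemma and Lemma 3.2 with $s=t$, and integrate over $E$. The contribution is at most
$$e\int_0^\sigma e^{ct(\sigma-\sigma')}\,d\Gamma(\sigma')\le2e\max_{\sigma'\le\sigma}e^{2ct(\sigma-\sigma')}\Gamma(\sigma'),$$
where the inequality follows by integration by parts.

It remains to estimate $\Gamma(\sigma')$. Let $\bar s$ be the largest element of $\mathbb D$ not exceeding $\Phi(t)$.

* Since $I_xI_yl\le N_{t_*}(\sigma')$ for $x+y\le\sigma'$, the term $l^0$ contributes at most $\|A\|_{L^2}\Phi(t)^{-1/2}N_{t_*}(\sigma')$.
* On a horizontal line of level $s<\bar s$, bound $I_xl$ by the integral of $l$ over the part of that line where $x+y\le\sigma'$. By Lemma 3.2, the term $l^H$ on all lines of this level contributes at most $cst\,\Phi(t)^{-1}N_s(\sigma')$.
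* On the remaining horizontal lines, use $l^H\le l$. They contribute at most $N_{\bar s}(\sigma')\le2\bar s\,\Phi(t)^{-1}N_{\bar s}(\sigma')$.

As $\sum_{s\le\bar s}(s/\Phi(t))^{1/2}\le4$, the lemma follows. $\square$

We may assume that $t_*\ge4C_0$. Call a pair $(t,\sigma)$ *dominant* if $0<N_t(\sigma)\le2t\,\nu_t(\sigma)$.

**Lemma 3.4.** *If $N_s(\sigma)>0$, there is a dominant pair $(t,\sigma)$ with $t\ge s$ and $N_s(\sigma)\le2N_t(\sigma)$.*

*Proof.* Let $\hat t$ be the largest element of $\mathbb D$ with $N_{\hat t}\ge N_s/2$. Then
$$\sum_{s\le t\le\hat t}\nu_t\ge N_s-N_{2\hat t}>N_s/2.$$
Since $\sum_{t\in\mathbb D}1/t\le1$, one of these $t$ satisfies $\nu_t\ge N_s/(2t)\ge N_t/(2t)$. $\square$

*Proof of Theorem 3.1.*

*Sufficiency.* Start from $N_{t_*}(2h)>0$ and apply Lemmas 3.4 and 3.3 alternately. This gives dominant pairs $(t_k,\sigma_k)$, $k\ge0$, with $d_k=\sigma_k-\sigma_{k+1}\ge0$ and
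$$N_{t_k}(\sigma_k)\le t_k^3\,e^{2ct_kd_k}\min\Big(1,\frac{t_{k+1}}{\Phi(t_k)}\Big)^{1/2}N_{t_{k+1}}(\sigma_{k+1}).$$
Put $w_k=-\log N_{t_k}(\sigma_k)$ and $g_k=\log^+(\Phi(t_k)/t_{k+1})$. Then
$$w_{k+1}+\tfrac12g_k\le w_k+3\log t_k+2ct_kd_k. \tag{3.4}$$
From $g_k\ge20\log t_k-\log t_{k+1}$ and $g_j\ge0$, we get
$$\tfrac14\sum_{k\le j}g_k\ge4\sum_{k<j}\log t_k-\log t_j.$$
Summing (3.4) and using (3.3), we therefore obtain
$$\lambda(t_{j+1})+\tfrac14\sum_{k\le j}g_k+\sum_{k<j}\log t_k\le C+4\log t_j+2c\sum_{k\le j}t_kd_k. \tag{3.5}$$

Since $\sum d_k\le2h$, inequality (3.5) shows that $(t_k)$ is unbounded. Let $R_m=t_{j_m}$ be its successive strict records. They lie in $\mathbb D$, so $R_{m+1}\ge2R_m$.

Take $j=j_{m+1}-1$ in (3.5). Then $t_k\le R_m$ for $k\le j$, and $g_{j_m}\ge\log^+(\Phi(R_m)/R_{m+1})$. Thus
$$\lambda(R_{m+1})+\tfrac14\log^+\frac{\Phi(R_m)}{R_{m+1}}\le C+4\log R_m+2c\sum_{k:\,t_k\le R_m}t_kd_k.$$
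Divide by $R_m$ and sum over $m$. Because $\sum_{R_m\ge t}1/R_m\le2/t$, the right-hand side has a finite sum. So $(R_m)$ violates (3.1).

*Necessity.* Let the series (3.1) converge for some sequence $(t_k)$. Only large $k$ will be used. Put
$$a_k=t_k/\kappa,\qquad\delta_k=\Phi(t_k)^{-1/2},\qquad\eta_k=2^{-k}e^{-\lambda(t_k)},$$
$$\varepsilon_k=\max(1/a_k,\delta_{k-1}),\qquad f_k=\eta_{k+1}\delta_k/\varepsilon_{k+1},\qquad\ell_k=a_k^{-1}\log(\eta_k/f_k).$$
Then $\Phi(a_k)\delta_k\le1$ and
$$0<a_k\ell_k\le\log2+\lambda(t_{k+1})+\log^+\frac{\Phi(t_k)}{t_{k+1}}.$$
Hence $\sum(\ell_k+\varepsilon_k)<\infty$.

We can therefore place intervals $J_k$ of length $\ell_k+\varepsilon_k$ in $[0,1]$, with $J_{k+2}$ immediately to the left of $J_k$. Let $J_k'$ be the final part of $J_k$ of length $\delta_{k-1}$.

Define a function $F_k$ on $J_k$ as follows. It starts at $f_k$, grows exponentially at rate $a_k$ until it reaches $\eta_k$, and has slope $\eta_k/\varepsilon_k$ on the remaining interval of length $\varepsilon_k$. Thus
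$$0<F_k'\le a_k\min(F_k,\eta_k),\qquad F_k\le2\eta_k.$$
Set
$$l=F_k'(x)/\delta_k\ \text{ on }Q_k=J_k\times J_{k+1}'\quad(k\text{ even}),$$
$$l=F_k'(y)/\delta_k\ \text{ on }Q_k=J_{k+1}'\times J_k\quad(k\text{ odd}),$$
and $l=0$ elsewhere. The rectangles $Q_k$ do not overlap.

Let $k$ be even. A horizontal line through $Q_k$ first crosses $Q_{k+1}$, where the integral of $l$ equals $\eta_{k+1}/\varepsilon_{k+1}=f_k/\delta_k$. Consequently,
$$I_xl\ge F_k(x)/\delta_k\ge l/a_k\quad\text{on }Q_k.$$
Put $A_2=l/I_xl$ on these rectangles and, symmetrically, $A_1=l/I_yl$ on the odd ones. Let the coefficients vanish otherwise. Then $l=\mathcal Fl$. The system is of class $\Phi$, since $\sum|J_k|\delta_k\Phi(a_k)<\infty$.

Finally, $l\le\eta_k\Phi(t_k)$ on $Q_k$ and $\iint_{Q_k}l\le2\eta_k$. By the concavity of $\omega$,
$$\iint_{E\cap Q_k}l\le2\eta_k\min(1,\Phi(t_k)|E|)\le2^{1-k}\omega(|E|).$$
So $I_xI_yl$ is a nonzero solution of the homogeneous system in $AC^\omega$. $\square$

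In the next statement, uniqueness means uniqueness for all systems of class $\Phi$.

**Corollary 3.5.**

(i) *Let $\Phi$ be a $\Delta^2$ gauge and $1<p\le\infty$. Uniqueness holds among trajectories with $z_{xy}\in L^p$ if and only if*
$$\int_1^\infty\frac{\log\Phi(t)}{t^2}\,dt=\infty.$$

(ii) *Let $\Phi(t)=\exp(bt^\alpha)$, and let $\omega(\delta)$ be comparable near $0$ to $\exp(-\beta(\log\log\frac1\delta)^\theta)$, where $b,\beta>0$, $\alpha\ge1$ and $0<\theta\le1$. Uniqueness holds in $AC^\omega$ if and only if $\alpha\theta\ge1$.*

(iii) *If $\Phi(t)=e^{bt}$ and $b,\beta>0$, uniqueness holds among trajectories with $z_{xy}\in L\log^\beta L$.*

*Proof.* (i) Such trajectories lie in $AC^\omega$ with $\omega(\delta)=\delta^{1-1/p}$, for which $\lambda=(1-1/p)\log\Phi$. The integral over $[t_k,t_{k+1}]$ is at most $t_k^{-1}\log\Phi(t_{k+1})$, so divergence implies (3.1). If the integral converges, (3.1) fails for $t_k=2^k$ and $\omega(\delta)=\delta$. The resulting counterexample has bounded $z_{xy}$.

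(ii) Here $\lambda(t)$ is comparable to $(\log t)^\theta$. Let $\alpha\theta\ge1$. If $\log t_{k+1}\le bt_k^\alpha/2$, the second summand in (3.1) is at least $bt_k^\alpha/2$. Otherwise the first is at least $t_k^{\alpha\theta}/C$. So the terms of the series do not tend to zero. If $\alpha\theta<1$, take $t_{k+1}=\Phi(t_k)$ with $t_0$ large. The terms are then $O(t_k^{\alpha\theta-1})$.

(iii) Splitting $|z_{xy}|$ at the height $|E|^{-1/2}$ reduces this to (ii) with $\alpha=\theta=1$. $\square$

We close the section by showing what can happen when no modulus is prescribed.

**Theorem 3.6.** *For every gauge $\Phi$, there is a scalar system of class $\Phi$ whose solutions in $AC_0$ with $u=0$ are uniformly dense among the continuous functions on $K$ vanishing on the axes.*

*Proof.* Enumerate the pairs $(U_j,U_j')$ of open subintervals of $(0,1)$ with rational endpoints. Choose inductively nowhere dense compact sets $E_j\subset U_j$ and $E_j'\subset U_j'$ of positive measure, each of the two families being disjoint. Put $T_1=2$ and $T_{k+1}=2T_k\Phi(T_k)$.

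Fix $j$ and a large $k_0$. For odd $k\ge k_0$, let $a=T_k$ on a portion of $E_j$ of measure $1/T_k$, each portion lying to the left of the preceding one. Let $a=0$ elsewhere. Define $b$ on $E_j'$ likewise, using even $k$.

The set where $\min(a(x),b(y))=T_k$ has area at most $2/(T_kT_{k+1})$. Hence, for $k_0$ large enough,
$$\iint_{\{ab>0\}}\Phi(\min(a,b))\le\sum_{k\ge k_0}T_k^{-2}\le2^{-j}. \tag{3.6}$$
Since $\int a=\int b=\infty$, the function
$$z^j(x,y)=\exp\Big(-\int_x^1a\Big)\exp\Big(-\int_y^1b\Big)$$
belongs to $AC_0$. Its factors rise from $0$ to $1$ within $U_j$ and $U_j'$, respectively. Moreover,
$$z^j_x=az^j,\qquad z^j_y=bz^j,\qquad z^j_{xy}=abz^j.$$

On $E_j\times E_j'$ put $(A_1,A_2)=(b,0)$ where $b\le a$, and $(A_1,A_2)=(0,a)$ where $a<b$. Do this for every $j$, and let all coefficients vanish otherwise. By (3.6), the system is of class $\Phi$. Every $z^j$ solves it, because its first derivatives vanish on $E_i\times E_i'$ for $i\ne j$.

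Now let $\psi$ be bounded. Sum $(\iint_{U_j\times U_j'}\psi)\,z^j$ over the cells of the grid of mesh $1/N$. The result differs from $I_xI_y\psi$ by at most $2\|\psi\|_\infty/N$. The functions $I_xI_y\psi$ are dense in the space in question. $\square$

## 4. On the existence of a trajectory and of an optimal solution

The main result of this section is the following.

**Theorem 4.1.** *Let $\Phi(t)=e^t\varphi(t)$, where $\varphi\ge1$ is continuous and nondecreasing. Every system of class $\Phi$ has a solution in $AC_0$ for each bounded control if and only if*
$$\liminf_{t\to\infty}\ te^{-t}\varphi(\Phi(t))>0. \tag{4.1}$$
*In that case, for each such system there is $l^*\in L^1(K)$ with*
$$\sum_{s\ge0}|\mathcal F^sg|\le\|g\|_\infty\,l^*\qquad(g\in L^\infty),$$
*and $l^*\in L^p([0,\theta]^2)$ whenever $0<\theta<1$ and $1\le p<1/\theta$.*

For example, if $\varphi(t)=t/\log^\theta t$ for large $t$, the expression in (4.1) is comparable to $t^{2-\theta}/\log^\theta t$. So (4.1) holds exactly when $\theta<2$. In particular, integrability of $|A_i|e^{|A_i|}$ suffices for existence, while integrability of $e^{|A_i|}$ does not.

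We precede the proof with some lemmas, in which (4.1) is assumed. For $s=\Phi(\tau)$ we have $\tau\le\log s$ and, when $s$ is large,
$$\varphi(s)^2\ge\varphi(\tau)\,\frac{e^\tau}{C\tau}=\frac s{C\tau}.$$
Thus we can choose $a_*$ so that, for $s\ge a_*$ and $\tau=\Phi^{-1}(s)$,
$$1\le\tau\le s/2,\qquad e^\tau/\tau\le C\varphi(s),\qquad s^{1/3}\le C\varphi(s). \tag{4.2}$$

In this section, the *level* of a line $L$ of $K$ is $\rho=\Phi^{-1}(\int_L\Phi(A))\ge a_*$. Write $T(x)$ and $S(y)$ for the levels of vertical and horizontal lines. Both $\Phi(T)$ and $\Phi(S)$ are integrable. The monotonicity of $\varphi$ gives $\int_{L\cap\{A>\rho\}}e^{A-\rho}\le1$. Hence, for every segment $\gamma\subset L$,
$$\int_\gamma A\le\rho|\gamma|+1,\qquad\int_Le^A\le2e^\rho,\qquad\|A\|_{L^{18}(L)}\le C\rho. \tag{4.3}$$

Let $X=AI_x$ and $Y=AI_y$. Since $A\ge1$, we have $|\mathcal Fl|\le(X+Y+YX)|l|$. We take
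$$l^*=\sum_{s\ge0}(X+Y+YX)^s1.$$
In this sum, a word in $X,Y$ with $m$ maximal runs of equal letters occurs at most $2^m$ times. Therefore
$$l^*\le1+\sum_{m\ge1}2^m(l_m^V+l_m^H). \tag{4.4}$$
Here $l_m^V$ is the sum of all words with $m$ runs, applied to $1$, in which $Y$ acts first, and $l_m^H$ is defined symmetrically. It suffices to estimate $l_m=l_m^V$.

Summation over the length of one run gives
$$\sum_{k\ge1}Y^kg(x,y)=A(x,y)\int_0^y\exp\Big(\int_t^yA(x,\cdot)\Big)g(x,t)\,dt,$$
and similarly for $X$. So $l_m$ is an integral over staircase paths, as in the familiar treatment of the telegraph equation (cf. [6]).

A path is given by coordinates $\xi_0,\dots,\xi_{m+1}\in[0,1]$, alternately ordinates and abscissae, lying in the set
$$\Delta_m=\{\xi_{i-1}\le\xi_{i+1}\text{ for }1\le i\le m\}.$$
Let $L_i$ be the line with coordinate $\xi_i$, and let $\rho_i$ be its level. The corners of the path are $P_i=L_i\cap L_{i+1}$, and its segments are $\gamma_i=[P_{i-1},P_i]\subset L_i$. Put
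$$W=\chi_{\Delta_m}\prod_{i=1}^mA(P_i)\exp\int_{\gamma_i}A.$$
Then $l_m(P_m)=\int W\,d\xi_0\cdots d\xi_{m-1}$. A path with $m_1$ horizontal and $m_2$ vertical segments has $m_1+1$ abscissae and $m_2+1$ ordinates.

**Lemma 4.2.** $\displaystyle\sum_{m\ge4}2^m\|l_m\|_{L^1}<\infty$.

*Proof.* Here $m_1,m_2\ge2$. Among $L_1,\dots,L_m$, let $L_j$ be a vertical line of the highest level, and let $L_k$ be a horizontal line of the highest level. There are at most $m^2$ possibilities for $(j,k)$. Fix one, and also fix $\xi_j=x$ and $\xi_k=y$. Call the other $m$ coordinates *free*, and let $\Pi$ be the product of their levels.

Put $d=1-|\gamma_k|$, and let $S'\le\min(S,\Pi)$ be the highest level of the other horizontal segments. Their total length is at most $d$, and $1+dS\le(1+d(S-S'))(1+S')$. Hence
$$\exp\sum_{\gamma_i\text{ horizontal}}\rho_i|\gamma_i|\le e^{S-d(S-S')}\le Ce^S\,\Pi^2(1+dS)^{-2}.$$
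Every abscissa of the path satisfies $\langle\xi_i\rangle:=\min(\xi_i,1-\xi_i)\le d$. The vertical segments are treated in the same way.

Select two free abscissae and two free ordinates. Let $\Theta$ be the product of the factors $(1+S\langle\xi_i\rangle)^{-1}$ for the former and $(1+T\langle\xi_i\rangle)^{-1}$ for the latter. By (4.3), on the paths under consideration,
$$W\le C^me^{S+T}\,(\Theta\chi_{\Delta_m})\,\Big(\Pi^4\prod_iA(P_i)\Big).$$

We apply Hölder's inequality in the free coordinates. Those not selected are still ordered, so
$$\|\Theta\chi_{\Delta_m}\|_{L^{6/5}}\le C(ST)^{-5/3}\big((m_1-2)!\,(m_2-2)!\big)^{-5/6}.$$

To estimate the last factor in $L^6$, split it into $\Pi^4$, the product over even $i$, and the product over odd $i$. The $L^{18}$ norm of each of these three products factorizes, since its factors depend on disjoint sets of variables. A corner with two free coordinates contributes $C$. By (4.3), a corner with one free coordinate contributes $CS$ or $CT$. If $|j-k|=1$, the corner $(x,y)$ contributes $A(x,y)$. Each of $\xi_j,\xi_k$ occurs in at most two corners, and so
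$$\Big\|\Pi^4\prod_iA(P_i)\Big\|_{L^6}\le C^mS^2T^2\Big(1+\frac{A(x,y)}{ST}\Big).$$

Consequently,
$$\|l_m\|_{L^1}\le\frac{C^m}{((m_1-2)!\,(m_2-2)!)^{5/6}}\iint_Ke^{S+T}(ST)^{1/3}\Big(1+\frac A{ST}\Big).$$
Where $A\le4\max(S,T)$, the integrand is at most $C\Phi(S)\Phi(T)$ by (4.2). Elsewhere it is at most $Ce^A$. So the integral is finite. Since $m_1,m_2\ge(m-1)/2$, the series converges. $\square$

The full strength of (4.1) is needed only for paths with few segments.

**Lemma 4.3.** *The functions $l_1,l_2,l_3$ are integrable.*

*Proof.* Put $\psi_y(s)=\int_0^ye^{ts}\,dt$. With $S=S(y)$ and $T=T(x)$, define
$$U(y)=\int_0^1A(x,y)e^{-Sx}\psi_y(T)\,dx,\qquad V(y)=\int_0^1A(x,y)e^{-S(1-x)}e^{(1-y)T}\,dx.$$
The integral of $A(P_m)\exp\int_{\gamma_m}A$ with respect to $\xi_{m+1}$ is at most $\exp\int_{\gamma}A$, where $\gamma$ is $\gamma_m$ prolonged to the boundary of $K$. Thus (4.3) gives
$$\|l_1\|_{L^1}\le C\int e^Tdx,\qquad\|l_2\|_{L^1}\le C\int e^SU\,dy,\qquad\|l_3\|_{L^1}\le C\int e^SUV\,dy.$$
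It suffices to show that $U$ and $UV$ are at most $C\varphi(S)$.

Fix $y$, put $\tau=\Phi^{-1}(S)$, and split the range of $x$ into three sets.

(a) *The set where $A\le4S$.* For $0\le t\le1$, the monotonicity of $\varphi$ gives $e^{tT}\le e^{t\tau}(1+\Phi(T)/S)$. Also
$$\int_0^1Se^{-Sx}\big(1+\Phi(T)/S\big)\,dx\le C,$$
and likewise with $1-x$ in the exponent. So this set contributes at most $C\psi_y(\tau)$ to $U$ and at most $Ce^{(1-y)\tau}$ to $V$.

(b) *The set where $4S<A\le4T$.* Since $\psi_y(T)\le ye^T/T$, it contributes at most $Cy$ to $U$. It contributes at most $4\int_{\{T>S\}}Te^{(1-y)T}dx$ to $V$.

(c) *The set where $A>4\max(S,T)$.* Here $Ae^T\le Ce^{A/2}\le Ce^{A-2S}$. By (4.3), this set contributes at most $Cy$ to $U$ and at most $C$ to $V$.

As $y\le\psi_y(\tau)\le e^{y\tau}\min(y,1/\tau)$, we obtain
$$U\le Ce^{y\tau}\min(y,1/\tau)\le Ce^\tau/\tau$$
and
$$UV\le C\frac{e^\tau}\tau+C\int_{\{T>S\}}yTe^{-y(T-\tau)}e^T\,dx.$$
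In the last integral $\tau\le T/2$, so $yTe^{-y(T-\tau)}$ is bounded. Now (4.2) gives the required bounds. $\square$

**Lemma 4.4.** *If $0<\theta<1$ and $1\le p<1/\theta$, then $l^*\in L^p([0,\theta]^2)$.*

*Proof.* On paths ending in $[0,\theta]^2$, we have
$$W\le e^m\chi_{\Delta_m}\prod_iA(P_i)\ \sum_{j,k}e^{\theta(\rho_j+\rho_k)},$$
where $j$ indexes the abscissae and $k$ the ordinates. The sum has $L^{1/\theta}$ norm at most $Cm^2$. Write $1/p=\theta+2\varepsilon$. Separating even and odd $i$, we see that the product has $L^{1/\varepsilon}$ norm at most $C^m$. The inequalities of Jensen and Hölder give
$$\|l_m\|_{L^p([0,\theta]^2)}\le C^m|\Delta_m|^\varepsilon=C^m\big((m_1+1)!\,(m_2+1)!\big)^{-\varepsilon}.$$
Now use (4.4). $\square$

*Proof of Theorem 4.1.*

*Sufficiency.* The assertions about $l^*$ follow from (4.4) and the three lemmas. By dominated convergence on $K$ and on almost every line, $l=\sum_s\mathcal F^s(Bu)$ satisfies (2.1).

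*Necessity.* Let (4.1) fail. Choose $t_1\ge4$ and $t_{k+1}\ge4t_k$ so that $R_k=\Phi(t_k)$ satisfies
$$\varphi(R_k)\le8^{-k}e^{t_k}/t_k.$$
Take intervals
$$E_k\subset\Big(1-\frac1{t_k},\,1-\frac1{2t_k}\Big),\qquad E_k'\subset\Big(\frac1{2R_k},\,\frac1{R_k}\Big)$$
of lengths $2^{-k}/\Phi(R_k)$ and $2^{-k}/R_k$, respectively. Put $a=\sum R_k\chi_{E_k}$ and $b=\sum t_k\chi_{E_k'}$. The scalar system
$$z_{xy}=a(x)z_x+\max(a(x),b(y))\,z_y+1$$
is of class $\Phi$. Suppose that it has a solution $z\in AC_0$, and let $l=z_{xy}$.

We first show that $l\ge0$. Its negative part satisfies $l^-\le aI_yl^-+(a+b)I_xl^-$. For $\theta<1$, the function $a$ is bounded on $[0,\theta]$. Gronwall's lemma in $x$ therefore gives
$$\int_0^\theta l^-(x,y)\,dx\le C_\theta\,e^{b(y)}\int_0^y\!\int_0^\theta l^-.$$
Since $e^b$ is integrable, Gronwall's lemma in $y$ gives $l^-=0$.

For $y\in E_k'$ we now have $(z_y)_x\ge1+t_kz_y$. Hence $z_y\ge e^{t_k}/(Ct_k)$ on $E_k\times E_k'$. For $x\in E_k$ we have $(z_x)_y\ge R_k(z_x+z_y)$, so
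$$\int_0^1l(x,y)\,dy\ge\int_{E_k'}e^{R_k(1-y)}R_kz_y\,dy\ge\frac{2^{-k}e^{R_k}e^{t_k}}{Ct_k}.$$
Integration over $E_k$ yields
$$\iint_Kl\ge\frac{4^{-k}e^{t_k}}{Ct_k\varphi(R_k)}\ge\frac{2^k}C$$
for every $k$. This contradicts $l\in L^1$. $\square$

We turn to the Bolza problem (1.2), (1.3). As in [5], we assume that

1. $f^0$ is measurable in $(x,y)$;
2. $f^0$ is continuous in $(z,u)$;
3. $f^0$ is convex in $u$;
4. $f^0\ge-\psi(x,y)-C|u|$ for some $\psi\in L^1(K)$.

Under these assumptions, $\mathcal I$ is sequentially lower semicontinuous with respect to uniform convergence of $z$ and weak $L^1$ convergence of $u$ [1, 10.8(i)].

Call $z\in AC_0$ *regular* if $z_{xy}\in L\log L([0,\theta]^2)$ for every $\theta<1$. Let the system be of class $\Phi$, where $\Phi$ is as in Theorem 4.1 and satisfies (4.1). That theorem gives a regular trajectory for each admissible control. It is the only one, by Corollary 3.5(iii) applied after rescaling on each square $[0,\theta]^2$.

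Take a minimizing sequence of regular processes $(z_k,u_k)$. The mixed derivatives are dominated by $Cl^*$, so the $z_k$ are equibounded and equiabsolutely continuous. By the Dunford–Pettis theorem and the Ascoli–Arzelà theorem [5, Theorem 3.4], we can pass to a subsequence such that $z_k\to z_0$ uniformly, while $(z_k)_{xy}\rightharpoonup(z_0)_{xy}$ and $u_k\rightharpoonup u_0$ in $L^1$.

The control $u_0$ takes values in $M$. Moreover $|(z_0)_{xy}|\le Cl^*$, so $z_0$ is regular. Testing (2.1) with bounded functions supported in $\{A\le N\}$, for each $N$, shows that $(z_0,u_0)$ satisfies (1.2). By lower semicontinuity, this pair is optimal. This proves our last theorem.

**Theorem 4.5.** *Let $\Phi$ be as in Theorem 4.1 and satisfy (4.1). Let the system be of class $\Phi$, let $M$ be compact and convex, and let $f^0$ satisfy 1–4. Then each admissible control has exactly one regular trajectory, and problem (1.2), (1.3) has an optimal solution among regular processes.*

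For bounded coefficients every trajectory is regular, and we recover [5, Theorem 4.7]. The restriction to regular processes cannot be removed for any gauge. Indeed, take the system of Theorem 3.6 with $B=0$, and let $f^0=|z-\zeta(x,y)|^2$, where $\zeta$ is continuous, vanishes on the axes, and is not absolutely continuous. The infimum over $AC_0$ is zero and is not attained.

## 5. On the gas filter

The criteria above concern only the size of the coefficients, and all our counterexamples describe media that amplify. An absorbing medium behaves better. The filter of [5, Section 5] is governed by
$$z_{xt}+\beta\gamma z_x+\frac\beta{v(x,t)}z_t=b(x)u,\qquad z(\cdot,0)=z(0,\cdot)=0, \tag{5.1}$$
where $\beta,\gamma>0$ and $b$ is bounded. There the speed $v$ of the flow is bounded away from zero. It is enough to assume that $v>0$ is measurable and that $1/v(\cdot,t)$ is integrable for almost every $t$.

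Indeed, put $w=\beta/v$ and
$$Rf(x,t)=f(x,t)-w(x,t)\int_0^x\exp\Big(-\int_s^xw(\cdot,t)\Big)f(s,t)\,ds.$$
Since $w\ge0$, we have $\|Rf(\cdot,t)\|_{L^1}\le2\|f(\cdot,t)\|_{L^1}$. Solving (5.1) for $z_t$ as an ordinary equation in $x$, we find that it is equivalent to
$$l=R(bu-\beta\gamma I_tl),\qquad l=z_{xt}.$$
The operator $(RI_t)^k$ has norm at most $2^k/k!$ on $L^1(K)$. So each control has exactly one trajectory in $AC_0$, and the map $u\mapsto l$ is bounded and linear on $L^1$.

Weak convergence of controls thus gives weak convergence of the mixed derivatives. These are then equi-integrable, so the trajectories converge uniformly. Under conditions 1–4, the filter therefore has an optimal process in $AC_0$, even when the speed comes arbitrarily close to zero.
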